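# On the Breakdown of Ordinal $K$-Medoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants depending on the dimension, the fraction of outliers needed to drag $j$ of the $k$ centers of ordinal $K$-medoids to infinity. With triple comparisons, this fraction is bounded away from zero over all large data sets of distinct points, without any trimming or separation assumption. Its order changes abruptly at the kissing number $\tau$ of $\mathbb R^d$: for $d\ge2$, the worst-case fraction is $1/k^2$ when $j\le\tau$ and $j/k$ when $j>\tau$. On the line it is $j/k$ throughout. A jump also occurs for a uniform sample from a ball, where the first medoids are lost at a fraction $k^{-(3d-1)/(2d)}$. The version based on quadruple comparisons uses more information, yet its worst-case breakdown point is zero as soon as $k\ge2$.

## 1 Introduction

Ordinal $K$-medoids selects $k$ data points as centers by minimizing a sum of ranks of distances. Arias-Castro and Jiang (2020) prove that it is consistent, and they mention robustness to outliers as one reason for using ranks. We ask how many medoids a given number of outliers can take away from the data.

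### 1.1 Breakdown in cluster analysis

The breakdown point of an estimator is the smallest fraction of outliers that can carry it beyond all bounds (Donoho and Huber, 1983). Metric $K$-medoids (Kaufman and Rousseeuw, 1987) does poorly by this standard. When $k\ge2$ and the loss is unbounded, one sufficiently distant point becomes a medoid. García-Escudero and Gordaliza (1999) study this phenomenon for generalized $K$-means.

The usual remedy is trimming (Cuesta-Albertos et al., 1997), and its guarantees depend on the data. Gallegos and Ritter (2005) obtain robust cluster means under a separation condition. Brécheteau et al. (2021) bound the breakdown point from below by a discernability factor of the underlying distribution. For a penalized form of $K$-means, Georgogiannis (2016) shows that two outliers suffice in the worst case, although the method is robust on well-structured data. Hennig (2008) develops related criteria for partitions.

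> *We show that ordinal $K$-medoids based on triple comparisons has a positive breakdown point, uniformly over all large data sets of distinct points. We find the exact order of the contamination needed to capture any given number of medoids.*

### 1.2 Triple and quadruple comparisons

There are two versions of the method. With triple comparisons, each data point ranks the others by their distance to it. The criterion is then the voting rule of Chamberlin and Courant (1983), with the data serving as both voters and candidates. With quadruple comparisons, all pairwise distances are ranked together. The two versions perform similarly in the experiments of Arias-Castro and Jiang (2020), and we know of no breakdown analysis for either. Goldstein and Wiroonsri (2026) study a different rank-based method and prove that its partition is robust in a balanced two-cluster benchmark.

> *We show that the two versions behave very differently under contamination. On a uniform sample from a ball, capturing half of the medoids takes a constant fraction of outliers with triple comparisons, but only a fraction $O(1/k)$ with quadruple comparisons.*

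### 1.3 Setting and Content

We work in Euclidean $\mathbb R^d$. We write $\hat x=x/\|x\|$ and $\mathsf d(x,A)=\min_{a\in A}\|x-a\|$, with $\mathsf d(x,\emptyset)=\infty$. A data set $Z$ is a finite list of points, possibly with repetitions. An ordered pair $(z,z')$ is *charged* by $A$ if
$$0<\|z-z'\|\le \mathsf d(z,A).$$
A pair is charged by $A\cup B$ exactly when it is charged by both $A$ and $B$. The *cost* of $z\in Z$ is the number of $z'\in Z$ such that $(z,z')$ is charged, and $T(A,Z)$ is the total cost. Ordinal $K$-medoids based on triple comparisons is the problem
$$\text{minimize } T(A,Z)\quad\text{over } A\subset Z,\ |A|=k. \tag{1}$$
Up to an increasing affine map, $T$ is the criterion $S_{\rm rank}$ of Arias-Castro and Jiang (2020, Sec 3.2), with the same treatment of ties. By monotonicity, a solution is at least as good as any subset of $Z$ of size at most $k$.

The clean data $X$ consist of $n\ge k$ distinct points. We say that $m$ outliers *capture $j$ medoids* if, for every $R$, there are a list $Y$ of $m$ points and a solution of (1) for $Z=X\cup Y$ having at least $j$ points of norm greater than $R$. Let $\varepsilon_j(X,k)$ be the least value of $m/(n+m)$ for which this happens, or $1$ if there is none. This is non-decreasing in $j$, and $\varepsilon_1(X,k)$ is the usual addition breakdown point. The worst case over large data sets is
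$$\varepsilon_j(k):=\liminf_{n\to\infty}\ \inf_{|X|=n}\varepsilon_j(X,k).$$

Three geometric constants will appear.

- The kissing number $\tau$ is the largest number of unit vectors with pairwise distances at least $1$. It equals $2,6,12,24,240$ for $d=1,2,3,4,8$ (Conway and Sloane, 1999; Musin, 2008).
- The number $\sigma\le\tau$ is defined in the same way, with distances greater than $1$.
- The number $\kappa$ is the least size of a partition of the unit sphere in which any two points of the same part are at distance less than $1$. A volume argument gives $2\le\kappa\le5^d$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between appearances. The notation $f\asymp g$ means $cg\le f\le Cg$.

Section 2 treats arbitrary data, and Section 3 treats a uniform sample from a ball. Section 4 is about quadruple comparisons. Section 5 discusses extensions and what is left open.

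## 2 Breakdown under Triple Comparisons

**Theorem 1.** *For $1\le j\le k$,*
$$\varepsilon_j(k)\asymp\begin{cases}1/k^2&\text{if } d\ge2\text{ and } j\le\tau,\\[2pt] j/k&\text{if } d=1\text{ or } j>\tau.\end{cases}$$
*The lower bounds hold in finite samples. If $X$ is any set of $n\ge8\kappa k$ distinct points and $m$ outliers capture $j$ medoids, then*
$$m(n+m)\ge\Delta:=\frac{n^2}{128\kappa^3k^2},\qquad m\ge\frac{(j-\tau)\,n}{23\kappa^2k}, \tag{2}$$
*and, when $d=1$, also $m\ge n/(64k)$.*

The mechanism is as follows. One more medoid is always worth at least $\Delta$ to the clean data. An outlier can cost about $n$, so on the order of $n/k^2$ outliers may be able to pay for a medoid. However, $\tau$ well-placed medoids reduce the cost of every distant outlier to at most $m$, which makes further captures much more expensive.

*Proof.* Suppose that $m$ outliers capture $j$ medoids. Take a sequence of lists $Y$, with solutions $A$, along which $j$ medoids tend to infinity. After passing to a subsequence, the labels of the medoids and the ordering of the outliers by norm are fixed, and each outlier either stays bounded or tends to infinity with a limiting direction.

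Call the points that tend to infinity *far*, and all others *near*. Let $F$ be the list of far points, $A_0$ the list of near medoids, and $J\ge j$ the number of far medoids. The statements below hold sufficiently late in the sequence.

*An exchange inequality.* Let $1\le s\le J$, and let $D\subset F$ have size at most $J-s$. By Lemma 3 below, there is a nonempty $B\subset X$ of size at most $s$ such that
$$T(A_0\cup B,X)\le T(A_0,X)-s\Delta=T(A,X)-s\Delta .$$
Replace $A$ by $A_0\cup B\cup D$, which has size at most $k$. A near point is closer to $B$ than to any far point, so it acquires no new charged pair. The total cost of the near points therefore drops by at least $s\Delta$. Since $A$ is optimal,
$$\text{the total cost of the far points under } A_0\cup B\cup D\text{ is at least } s\Delta. \tag{3}$$
Taking $s=1$ and $D=\emptyset$ gives the first inequality in (2).

*Beyond the kissing number.* Suppose $j>\tau$. Put $s=\lceil (J-\tau)/2\rceil$ and $t=J-\tau-s$, so that $t+1\ge s$. Let $D_1$ be the set given by Lemma 1. By Lemma 2, there is $D_2\subset F$ with $|D_2|\le t$ and $T(D_2,F)\le\kappa m^2/s$.

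Take $D=D_1\cup D_2$. Because of $D_1$, any charged pair whose first point is far lies in $F\times F$. Hence (3) gives $\kappa m^2/s\ge s\Delta$, which implies the second inequality in (2).

*The line.* Let $d=1$, so that $\kappa=2$. By symmetry, assume that a medoid tends to $+\infty$. Let $F_+$ consist of the points tending to $+\infty$, let $A_1=A\setminus F_+$, and let $g$ be the number of clean points strictly to the right of every point of $A_1$. If the medoids in $F_+$ are replaced by one clean point, no point outside $F_+$ acquires a new charged pair.

Suppose $g>3m$, and use the $m$th largest clean point as the replacement. Each of the $m$ largest clean points loses at least $g-m>2m$ charged pairs, while each point of $F_+$ now costs at most $2m$. This contradicts optimality, so $g\le3m$.

Now use as the replacement the point given by Lemma 3 for $A_1$ and $s=1$. Each point of $F_+$ then costs at most $(m-1)+(g+1)\le4m$. Hence $4m^2\ge\Delta$, that is, $m\ge n/(64k)$.

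*Conclusion.* We have $m/(n+m)\ge\frac12\min(1,m/n)$, and $j-\tau\ge j/(\tau+1)$ when $j>\tau$. This gives all the lower bounds on $\varepsilon_j(k)$. The bound $\varepsilon_j(k)\le Cj/k$ follows from Lemma 4 when $j\le k/2$, and it is trivial otherwise. The bound $\varepsilon_j(k)\le C/k^2$ for $d\ge2$ and $j\le\tau$ follows from Lemma 5, with bounded values of $k$ absorbed into $C$. ∎

We use the following consequence of the triangle inequality, obtained by passing through the point $\|x\|\hat y$:
$$0<\|x\|\le\|y\|\quad\Longrightarrow\quad\|y-x\|\le\|y\|-\|x\|\big(1-\|\hat x-\hat y\|\big). \tag{4}$$

**Lemma 1.** *In the setting of the proof above, there is $D_1\subset F$ with $|D_1|\le\tau$ such that every far point is strictly closer to $D_1$ than to any near point.*

*Proof.* Go through $F$ in order of increasing norm. Select a point when its limiting direction is at distance at least $1$ from those of all the points already selected. At most $\tau$ points are selected. If $y$ is not selected, then (4) provides a selected $x$ with $\|y\|-\|y-x\|\to\infty$. On the other hand, $\|y\|-\|y-z\|$ is bounded for every near point $z$. ∎

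### 2.1 Gain Lemma

The partition defining $\kappa$ divides $\mathbb R^d\setminus\{o\}$ into $\kappa$ cones with any given apex $o$. By (4), if $x$ and $y$ lie in the same cone, then
$$\|x-o\|\le\|y-o\|\quad\Longrightarrow\quad\|y-x\|<\|y-o\|. \tag{5}$$
This use of cones goes back to Stone (1977). It bounds the criterion from both sides, whatever the data.

**Lemma 2.** *(i) If $X$ consists of $n\ge8\kappa k$ distinct points, then $T(A,X)\ge n^2/(4\kappa k)$ for every $A\subset\mathbb R^d$ with $|A|\le k$.*

*(ii) For any list $W$ of $w$ points and any integer $t\ge0$, there is $B\subset W$ with $|B|\le t$ and $T(B,W)\le\kappa w^2/(t+1)$.*

*Proof.* (i) We may assume $A\neq\emptyset$. Classify each point of $X\setminus A$ by a nearest point $a\in A$ and by its cone with apex $a$. There are at most $\kappa k$ classes. By (5), any two points of a class form a charged pair in at least one order. By the Cauchy–Schwarz inequality,
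$$T(A,X)\ge\frac{(n-k)^2}{2\kappa k}-\frac n2\ge\frac{n^2}{4\kappa k}.$$

(ii) Form $B$ from $t$ independent uniform draws from $W$. Fix $z'\in W$ and a cone with apex $z'$, and order the points of $W$ in that cone by distance to $z'$. If $z$ is the $i$th of them, then by (5) each of the first $i$ is strictly closer to $z$ than $z'$ is. So $(z,z')$ is charged with probability at most $(1-i/w)^t$. Therefore
$$\mathbb E\,T(B,W)\le\kappa w\sum_{i=1}^{w-1}(1-i/w)^t\le\frac{\kappa w^2}{t+1}.\qquad ∎$$

The next step is the averaging argument familiar from submodular maximization (Nemhauser et al., 1978).

**Lemma 3.** *Let $X$ and $A$ be as in Lemma 2(i), and let $1\le s\le k$. There is a nonempty $B\subset X$ with $|B|\le s$ and $T(A\cup B,X)\le T(A,X)-s\Delta$.*

*Proof.* Let $t=8\kappa^2k$. By Lemma 2, there is $B_0\subset X$ of size at most $t$ such that at least $n^2/(8\kappa k)$ clean pairs are charged by $A$ but not by $B_0$. Split $B_0$ into at most $2t/s$ blocks of size at most $s$. Each of these pairs fails to be charged by some block. One block therefore accounts for at least $\frac{s}{2t}\cdot\frac{n^2}{8\kappa k}=s\Delta$ of them. ∎

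### 2.2 Capture Lemmas

Call $W\subset Z$ *tight* if its diameter is less than its distance to $Z\setminus W$. For $A\subset Z$, the total cost of a tight set $W$ is at least $T(A\cap W,W)$, with equality when $A\cap W\ne\emptyset$.

Let $T_1(W)=\min_{x\in W}T(\{x\},W)$. We say that $\lambda$ is a *price* for $W$ if
$$T(A,W)\ge T_1(W)+\lambda(1-|A|)\quad\text{for all }A\subset W. \tag{6}$$

A *string* is a set of $w=2r+1$ equally spaced collinear points. Using its midpoint as the center gives
$$T_1(W)\le2\sum_{i=1}^r\min(2i,r)=\big(\tfrac38+o(1)\big)w^2. \tag{7}$$
Since $T(\emptyset,W)=w(w-1)$, the number $w^2/2$ is a price for every sufficiently long string.

**Lemma 4.** *For $j<k$, we have $\varepsilon_j(k)\le\dfrac{3j}{\sigma(k-j)}$.*

*Proof.* Let $e_1,\dots,e_\sigma$ be unit vectors with pairwise distances greater than $1$, and let $b$ be large and odd. Let $W$ consist of the origin and, for each $i$, a clump of $b$ distinct points close to $e_i$. Take the clumps so small that each is tight, and each of its points is closer to the origin than to any other clump. Then
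$$T_1(W)\le\sigma b^2,\qquad T(\emptyset,W)=\sigma b(\sigma b+1),\qquad T(A,W)\ge(\sigma-|A|)\,b(b-1)$$
for all $A\subset W$. As $\sigma\ge2$, it follows that $\lambda=2b^2+\sigma b$ is a price for $W$.

Let $X$ consist of $k-j$ tight translates of $W$. Let $Y$ consist of $j$ tight strings of length $3b$, placed arbitrarily far away. These have price $\lambda'=9b^2/2>\lambda$.

Let $T^*$ be the sum of $T_1$ over the $k$ tight sets, which is attained with one medoid in each. By (6), a $k$-set containing $g<j$ outliers costs at least $T^*+(\lambda'-\lambda)(j-g)>T^*$. So every solution contains at least $j$ outliers, while $m/n\le3j/(\sigma(k-j))$. ∎

To reach the order $1/k^2$, we arrange for outliers that are close together to rank a constant fraction of the clean data in opposite orders.

**Lemma 5.** *If $d\ge2$ and $k$ is large enough, then $\varepsilon_\tau(k)\le C/k^2$.*

*Proof.* Put $l=k-\tau$ and $l_0=\lfloor l/\tau\rfloor$, and assume $l_0\ge300\sqrt\tau$. Let $q$ be a large integer, $b=100q+1$, and $\mu=\lceil b^2/(ql_0)\rceil$.

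*The clean data.* Choose unit vectors $u_1,\dots,u_\tau$ with pairwise inner products at most $1/2$, and vectors $v_i\perp u_i$ of length $1/10$. Let $I_i$ be the segment with endpoints $u_i\pm v_i$. Choose $l$ distinct interior points of these segments, at least $l_0$ on each. With a chosen point $p\in I_i$, associate a cluster made of two parts:

- an *antenna* of $q$ distinct points of $I_i$, within $\eta^2$ of $p$;
- a *body*, which is a string of length $b$ within $\eta^2$ of $p-\eta u_i$.

Take $\eta<1/10$ so small that all clusters and all bodies are tight. Let $X$ be the union of the clusters.

*The outliers.* For each $i$, form a group of $2\mu$ points
$$\Big(R+\frac{r}{10\mu}\Big)u_i\pm v_i,\qquad r=1,\dots,\mu .$$
For $y=R'u_i\pm v_i$ in this group and $x\in X$, we have $\|y-x\|=R'-\langle u_i,x\rangle+o(1)$ as $R\to\infty$. The inner product equals $1$ on $I_i$ and is less than $1$ at every other clean point. The other groups are at distance at least $R-1/5$ from $y$.

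Hence, for large $R$, the groups are tight, and $y$ ranks its own group first, then the antenna points on $I_i$, then everything else. Moreover,
$$\|y-(u_i+tv_i)\|^2=(R'-1)^2+(t\mp1)^2/100,$$
so the two halves of the group rank the points of $I_i$ in opposite orders.

Suppose that group $i$ contains no medoid and $I_i$ contains at most one. Then each antenna point on $I_i$ forms a charged pair with every member of one of the two halves. The total cost of the group is therefore at least
$$\mu ql_0\ge b^2. \tag{8}$$

*The cost of a cluster.* Put $\gamma=q(q+b)\le0.011b^2$ and $\lambda=b^2/2$. For a cluster $W$, let $t_W$ be the minimum of $T(\{x\},W)$ over $x$ in its body. By (7),
$$t_W\le T_1(\text{body})+\gamma\le0.4b^2.$$
If $W$ has $\alpha$ medoids in its antenna and $\beta$ in its body, we claim that its total cost is at least
$$t_W+\lambda(1-\beta)-\gamma\alpha. \tag{9}$$
If $\beta=0$, the body alone costs at least $b(b-1)\ge0.9b^2$. If $\beta=1$ and $\alpha=0$, the claim holds by the definition of $t_W$. If $\beta=1$ and $\alpha\ge1$, the body costs at least $T_1(\text{body})\ge t_W-\gamma$. If $\beta\ge2$, then (9) is negative.

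*Comparison.* Let $A\subset Z$ be a $k$-set that misses $e\ge1$ groups and contains $N$ antenna points. At most $l+e-N$ of its points lie in bodies. Summing (9), the clean points cost at least
$$\sum_Wt_W+(\lambda-\gamma)N-\lambda e.$$
For each missed group, either (8) applies or the corresponding segment contributes at least $2$ to $N$. Since $2(\lambda-\gamma)\ge0.97b^2$, we obtain
$$T(A,Z)\ge\sum_Wt_W+0.47b^2e.$$

With one suitable medoid in each body and one in each group, the cost is at most $\sum_Wt_W+4\tau\mu^2$. As $q\to\infty$, we have $\mu/b\to100/l_0$, so eventually $4\tau\mu^2<0.47b^2$. Every solution then meets all $\tau$ groups. Finally,
$$\frac mn\le\frac{2\tau\mu}{lb}\to\frac{200\tau}{l\,l_0}\le\frac C{k^2}.\qquad ∎$$

## 3 Breakdown for a Uniform Sample

The data in Lemma 5 were built for the purpose. We now show that a jump also occurs for a simple random sample, with a different exponent. Let $Q$ be the uniform distribution on the closed unit ball $\Omega\subset\mathbb R^d$, where $d\ge2$. Let $X$ consist of the first $n$ terms of an iid sequence from $Q$.

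**Theorem 2.** *For each $k$, almost surely, the following holds for all large $n$ and all $1\le j\le k$:*
$$\varepsilon_j(X,k)\asymp\begin{cases}k^{-(3d-1)/(2d)}&\text{if } j\le\sigma,\\[2pt] j/k&\text{if } j>\tau.\end{cases}$$

**Remark 1.** In $\mathbb R^3$, the icosahedron shows that $\sigma=\tau=12$. A fraction of order $k^{-4/3}$ is thus necessary to capture one medoid and sufficient to capture twelve. The thirteenth requires a fraction of order $1/k$.

We use the population criterion of Arias-Castro and Jiang (2020). With $G^x(t)=Q\{x':\|x-x'\|\le t\}$, let
$$S(A)=\int G^x(\mathsf d(x,A))\,dQ(x),\qquad S_k=\min_{A\subset\Omega,\ |A|\le k}S(A),\qquad h=k^{-1/d}.$$
Every $x\in\Omega$ is the apex of a sector of radius $1$ and half-angle $\pi/3$ contained in $\Omega$. Hence
$$c\,(t^d-t'^d)\le G^x(t)-G^x(t')\le t^d-t'^d,\qquad0\le t'\le t\le1. \tag{10}$$
In particular $G^x(t)\asymp\min(t,1)^d$, and a covering argument gives $S_k\le C/k$.

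Let $x_0\in\Omega$ and $\rho=\min(1,\mathsf d(x_0,A))$. Every pair $(x,x')$ with $\|x-x_0\|\le\rho/8$ and $\rho/4<\|x'-x_0\|\le\rho/2$ is charged by $A$ and not by $\{x_0\}$. By (10),
$$S(A)-S(A\cup\{x_0\})\ge c\rho^{2d}. \tag{11}$$

Almost surely, the empirical distribution converges to $Q$ uniformly over balls and half-spaces (Vapnik and Chervonenkis, 1971). The functions $x\mapsto G^x(\mathsf d(x,A))$ are bounded and Lipschitz on $\Omega$, uniformly in $A$, so they also obey a uniform law of large numbers. Thus, almost surely,
$$\sup_{A\subset\mathbb R^d,\ |A|\le k}\big|n^{-2}T(A,X)-S(A)\big|\to0. \tag{12}$$
The sample becomes dense in $\Omega$, so for $i\le k$ the best $i$ medoids of $X$ have cost $(S_i+o(1))n^2$. We work on this event from now on.

*Proof of Theorem 2.* By (2), we may assume that $k$ is larger than any given constant. We then take $n$ large depending on $k$. Put
$$\omega=h^{(d+1)/2},\qquad\varepsilon_*=\frac1{k^2\omega}=k^{-(3d-1)/(2d)}.$$
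Note that $\omega\ge1/k$, and that $k\varepsilon_*\to0$ as $k\to\infty$. For a unit vector $u$ and $0<t\le1$, the cap $\{x:\langle x,u\rangle\ge1-t\}$ has $Q$-mass of order $t^{(d+1)/2}$.

*Lower bounds.* The case $j>\tau$ is contained in (2). It remains to show that $\varepsilon_1(X,k)\ge c\varepsilon_*$, and for this we may assume $m\le n/k$.

Let $A$ be a solution for $Z=X\cup Y$. At most $2m(n+m)\le4n^2/k$ pairs involve an outlier. Lemma 2(ii) therefore gives $T(A,X)\le T(A,Z)\le Cn^2/k$, so that $S(A)\le C/k$.

For $a\in A$, let $\Pi_a$ be the set of pairs in $Z\times Z$ charged by $A\setminus\{a\}$ but not by $A$. These sets are disjoint. By Lemma 6 below and (12), some $k/2$ or more of them together contain at most $Cn^2/k$ clean pairs, and hence at most $Cn^2/k$ pairs in all. So some $a$ satisfies $|\Pi_a|\le Cn^2/k^2$.

Exchanging this $a$ for a clean point cannot lower the cost. By (11) and (12), it follows that
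$$\mathsf d(x_0,A)\le Ch\quad\text{for all }x_0\in X,$$
uniformly in $Y$.

Now suppose that $m$ outliers capture a medoid, and return to the sequence in the proof of Theorem 1. Consider a far point with limiting direction $u$. Some clean point is within $h$ of $u$, so some $a\in A_0$ satisfies $\langle a,u\rangle\ge1-Ch$. Under $A_0$, this far point is charged only with outliers and with clean points in a cap of depth $Ch$. Applying (3) with $s=1$ and $D=\emptyset$ gives
$$m(m+Cn\omega)\ge\Delta.$$
Since $m\le n\omega$, this yields $m\ge cn\varepsilon_*$.

*Upper bound for $j\le\sigma$.* Choose closed caps $U_1,\dots,U_\sigma$ on the unit sphere, of positive diameter less than $1/2$ and at mutual distances greater than $1$. Let $\mu=\lceil\Lambda\varepsilon_*n\rceil$, where $\Lambda$ is a constant chosen below. We take $k$ so large that $\mu\le n/k$.

The $i$th group of outliers consists of the points $Rv$, where $v$ runs over the first $\mu$ terms of a sequence equidistributed in $U_i$. For large $R$, the groups and $X$ are tight, and every outlier is closer to all of $X$ than to any other group.

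Take one medoid in each group and the best $k-\sigma$ medoids of $X$. By Lemma 6, the cost is at most
$$(S_{k-\sigma}+o(1))n^2+\sigma\mu^2\le(S_k+K/k^2)n^2,$$
where $K$ depends on $d$ and not on $\Lambda$. Let $A$ be a solution. By (12),
$$S(A\cap X)\le S_k+(K+1)/k^2,$$
and the outliers cost at most $(K+1)n^2/k^2$ in total. Let $M$ and $\delta$ be given by Lemma 7 for the constant $K+1$.

Suppose that some group contains no medoid. If $a\in A\cap X$ and $\langle a,v\rangle>1-\delta h$, then $\|a\|>1-\delta h$ and $\|v-a\|^2<2\delta h$. By Lemma 7, the directions $v$ for which such an $a$ exists lie in at most $M$ balls of radius $\sqrt{2\delta h}$. For large $k$, and then large $n$, they account for at most half of the group.

For every other $v$ in the group and large $R$, the outlier $Rv$ is charged with all clean points satisfying $\langle x,v\rangle\ge1-\delta h/2$. The group therefore costs at least
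$$c\,\mu n\,\delta^{(d+1)/2}\omega\ \ge\ c\,\Lambda\,\delta^{(d+1)/2}\,n^2/k^2.$$
Since $K$ and $\delta$ do not depend on $\Lambda$, this is a contradiction when $\Lambda$ is large enough. Hence $\varepsilon_\sigma(X,k)\le C\varepsilon_*$.

*Upper bound for $j>\tau$.* We may assume $j\le k/2$. Add $j$ distant tight strings of odd length $w\sim\Lambda n/k$. By (6) and (12), a $k$-set with $g<j$ outliers has a cost exceeding that of the best $k$-set with one medoid per string by at least
$$(j-g)\,w^2/2-\big(S_{k-j}-S_{k-g}+o(1)\big)n^2.$$
By Lemma 6, $S_{k-j}-S_{k-g}\le C(j-g)/k^2$. The excess is thus positive when $\Lambda$ is a large enough constant, and $\varepsilon_j(X,k)\le Cj/k$. ∎

### 3.1 Removal Lemma

Moving a dispensable center into a hole is a standard device in quantization theory; see Gruber (2004). We need a version that allows centers outside $\Omega$.

**Lemma 6.** *Let $A$ be a list of $k\ge2$ points in $\mathbb R^d$. There is $A_1\subset A$ with $|A_1|\ge k/2$ and*
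$$\sum_{a\in A_1}\big[S(A\setminus\{a\})-S(A)\big]\le C\big(S(A)+1/k\big).$$
*In particular, $S_{k-1}-S_k\le C/k^2$.*

*Proof.* Partition $\Omega$ into the Voronoi cells $V_a$ of $A$, breaking ties by label. Points with an empty cell go into $A_1$ and contribute nothing to the sum. For the others, let $p_a$ be a point of the closure of $V_a$ nearest to $a$.

Divide $\Omega$ into at most $k/2$ pieces of diameter at most $Ch$. Put $a$ in $A_1$ if $p_a$ shares its piece with some $p_{a'}$, $a'\ne a$. At most $k/2$ points are left out.

For such $a,a'$ and $x\in V_a$, we have $\|x-p_a\|\le2\|x-a\|$ and
$$\|p_{a'}-a'\|\le\|p_{a'}-a\|\le Ch+\|x-a\|.$$
Hence $\|x-a'\|\le3\|x-a\|+Ch$, and so
$$G^x(\|x-a'\|)\le C\big(G^x(\|x-a\|)+1/k\big).$$
Integrating over $V_a$ and summing over $a\in A_1$ proves the first claim. The second follows by taking $A$ optimal. ∎

### 3.2 Boundary Lemma

**Lemma 7.** *For every $K>0$ there are $M$, $\delta>0$ and $k_0$, depending only on $K$ and $d$, with the following property. If $k\ge k_0$, $A\subset\Omega$, $|A|\le k$ and $S(A)\le S_k+K/k^2$, then at most $M$ points of $A$ have norm greater than $1-\delta h$.*

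*Proof.* Constants may now depend on $K$. By adding points, we may assume $|A|=k$. Let $V_a$ denote the Voronoi cells in $\Omega$.

By Lemma 6, some $a\in A$ satisfies $S(A\setminus\{a\})\le S_k+C/k^2$. Inserting a point in its place cannot bring $S$ below $S_k$. So (11) gives a constant $L$ such that $\mathsf d(x,A)\le Lh$ for all $x\in\Omega$.

*Few cells are light.* By a volume comparison, any $k$ points leave some point of $\Omega$ at distance at least $h/2$. By (11), a suitable insertion into a set of at most $k$ points therefore lowers $S$ by at least $c_1/k^2$, for some constant $c_1>0$. Fix an integer $M_1>(K+1)/c_1$, and define $\theta$ by
$$M_1\theta\,\big((3M_1+1)L\big)^d=1.$$

Suppose that $M_1$ cells have mass at most $\theta/k$, and remove their centers. Starting from any $x\in\Omega$, we can place $M_1+1$ points along a segment in $\Omega$ with spacing $3Lh$, provided $k$ is large. Their nearest points in $A$ are distinct, so one of these survives. Thus $x$ is within $(3M_1+1)Lh$ of a surviving center, and the removal raises $S$ by at most $1/k^2$.

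Then $M_1$ insertions bring $S$ below $S_k$, which is impossible. So fewer than $M_1$ cells have mass at most $\theta/k$.

*Centers of heavy cells gain by moving inward.* Suppose $Q(V_a)>\theta/k$ and $\|a\|>1-\delta h$, and let $a'=a-\delta h\hat a$. For $x\in V_a$, put
$$t=\frac{\|x-a\|}h,\qquad t'=\frac{\|x-a'\|}h,\qquad\xi=\frac{\langle a-x,\hat a\rangle}h.$$
Then $t\le L$, $\xi>-\delta$, and $t^2-t'^2=2\delta\xi-\delta^2$.

For any $\zeta>0$, the part of $V_a$ where $|\xi|\le\zeta$ has mass at most $C\zeta/k$. Fix $\zeta\le1$ so that this is at most $\theta/(2k)$, and let $\delta\le\zeta$. There are three cases.

- The set where $\xi\ge\zeta$ has mass at least $\theta/(2k)$. On it, $t^d-t'^d\ge t^{d-2}(t^2-t'^2)\ge\delta\zeta^{d-1}$.
- Where $\delta\le\xi<\zeta$, we have $t'\le t$.
- The set where $|\xi|<\delta$ has mass at most $C\delta/k$. On it, $t'^d-t^d\le C\delta$.

By (10), serving $V_a$ from $a'$ instead of $a$ lowers its contribution to $S$ by at least $(c\delta-C\delta^2)/k^2$. Fix $\delta$ so small that this is at least $c_2/k^2$, with $c_2>0$.

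All such centers can be moved at once while keeping the cells fixed. As $S$ cannot fall below $S_k$, there are at most $K/c_2$ of them. We may take $M=M_1+K/c_2$. ∎

## 4 Breakdown under Quadruple Comparisons

With quadruple comparisons, the cost of $z$ is the number of unordered pairs $\{z',z''\}\subset Z$ such that $\|z'-z''\|\le\mathsf d(z,A)$. The total cost is proportional to the criterion of Arias-Castro and Jiang (2020, Sec 3.1). Capture is defined as before.

**Theorem 3.** *Consider ordinal $K$-medoids based on quadruple comparisons, with $k\ge2$.*

*(i) For all large $n$, there are $n$ distinct collinear points for which $(k-1)(k+2)$ outliers capture $k-1$ medoids.*

*(ii) For the sample of Section 3, almost surely for all large $n$, a fraction at most $C/k$ of outliers captures at least $k/2$ medoids.*

*Proof.* (i) Take $x_i=3^i$, $i=1,\dots,n$, on a line. Add $k-1$ groups of $k+2$ distinct points, each of diameter less than $1$, at distance more than $3^n$ from $X$ and from one another. Using $x_1$ and one point of each group as medoids costs $\sum_i\binom i2+O(n)$, for fixed $k$.

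If $x_i$ is not a medoid, it costs at least $\binom{i-1}2$, since its distance to any other point exceeds all the distances among $x_1,\dots,x_{i-1}$. Each point of a group with no medoid costs at least $\binom n2$. A $k$-set that misses a group thus costs at least
$$\sum_i\binom{i-1}2-k\binom n2+(k+2)\binom n2=\sum_i\binom i2+\binom n2,$$
and so it is not optimal for large $n$.

(ii) We may assume that $k$ is large. Add $\lfloor3k/4\rfloor$ groups of $\mu=\lceil\Lambda n/k^2\rceil$ distinct points, each of diameter at most $h$, at distance more than $2$ from $X$ and from one another.

Use one medoid in each group, and choose the others so that every clean point is within $Ch$ of a medoid. Each point then costs at most $Cn^2/k+k\mu^2$. Once $k$ is large compared with $\Lambda$, the total is at most $Cn^3/k$, with $C$ independent of $\Lambda$.

A $k$-set with fewer than $k/2$ outliers misses at least $k/5$ groups. It therefore costs at least $(k/5)\mu\binom n2\ge\Lambda n^3/(11k)$, and it is not optimal when $\Lambda$ is a large enough constant. ∎

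## 5 Discussion

Ranking the distances does make $K$-medoids robust, provided that each point ranks only its own distances.

### 5.1 The Role of the Dimension

The constants in Theorem 1 are not optimized, but their exponential dependence on $d$ cannot be avoided. For $k\ge2$, inequality (2) and Lemma 4 give
$$\frac1{512\cdot125^d\,k^2}\le\varepsilon_1(k)\le\frac3{\sigma(k-1)}.$$
Caps of angular radius $\pi/3$ around a configuration attaining $\sigma$ cover the sphere, and each has normalized measure at most $e^{-d/8}$. Hence $\sigma\ge e^{d/8}$, and $\varepsilon_1(k)=e^{-\Theta(d)}$ for fixed $k\ge2$.

### 5.2 Other Norms and Local Optima

The lower bounds in Theorem 1 make no use of the inner product. They hold in any $d$-dimensional normed space, with $\tau$ and $\kappa$ defined by that norm.

The first inequality in (2) needs only the exchange of one far medoid for one clean point. It therefore applies to every set of medoids that no single swap improves, such as the output of the PAM algorithm run on the ranks.

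### 5.3 Between the Two Kissing Numbers?

Theorem 1 covers every $j$. Theorem 2 leaves out the range $\sigma<j\le\tau$, where we obtain only
$$c\,k^{-(3d-1)/(2d)}\le\varepsilon_j(X,k)\le C/k.$$
This range is empty in $\mathbb R^3$. In the plane it consists of $j=6$, and we have not determined the contamination needed to capture a sixth medoid from a uniform sample on a disc.
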